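# How Far Beyond Expectation? The Price of Guaranteeing Pluralistic Stochastic Dominance

Claude

*Autonomous unpublished manuscript*

## Abstract

An imitator has pluralistic stochastic dominance (PSD) over a demonstrator if its reward distribution is at least as good under every nonnegative combination of $K$ reward features. To guarantee this from $N$ demonstrations, a learner must aim above the demonstrator. We determine how far above, measured by the gain in the average feature, for worst-case demonstrators with features in $[0,1]^K$. The minimax gain has order $N^{-1/2}$ for $2\le K\le4$ and order $(\log N/N)^{2/(K-1)}$ for $K\ge6$, with absolute constants. At $K=5$ our bounds differ by a factor $\log N$. A small constant gain therefore requires exponentially many demonstrations in $K$. The upper bounds come from improving each demonstration according to its halfspace depth. For fixed $K\ge6$, we also find the optimal gain when dominance may fail by an additive probability between $\log N/N$ and a small multiple of $N^{-1/2}$.

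## 1 Introduction

Farajzadeh et al. (2025) propose pluralistic stochastic dominance as a goal for imitating demonstrators with differing preferences. A policy with this property is at least as good as the demonstrator at every reward quantile, however the reward features are weighted. For generalization, they shift the empirical distribution of the demonstrations to a more demanding target and ask the policy to dominate that target.

Some shift is unavoidable. If the only available behaviors are two incomparable trajectories, dominance requires reproducing their unknown frequencies exactly. On the other hand, a target placed at the best conceivable feature vector is always safe, but usually unattainable. The quality of a generalization guarantee thus depends on **how much better than the demonstrator its target must be in expectation**.

The natural guess is $N^{-1/2}$. PSD compares probabilities of halfspaces, and these can all be estimated with error $O(\sqrt{K/N})$. We show that the guess is wrong for $K\ge6$ (Table 1). Each reward function has its own narrow confidence bound, but the imitator must meet all the bounds with a single distribution.

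Table 1: Gain over the demonstrator for fixed $K\ge6$. The first two rows follow from standard concentration. $\tilde\Theta$ hides logarithmic factors.

| Guarantee over the population | Gain |
|---|---|
| Dominance in expectation | $O(N^{-1/2})$ |
| Stochastic dominance, with a separate target for each reward | $O(N^{-1/2})$ |
| PSD up to probability $N^{-a}$, $\frac12<a<1$ (Theorem 3.9) | $\tilde\Theta\big(N^{-\frac12+(a-\frac12)\frac{K-5}{K-1}}\big)$ |
| PSD (Theorem 3.2) | $\Theta\big((\log N/N)^{2/(K-1)}\big)$ |

We make three contributions. First, we prove a lower bound on the gain that applies to every learner, regardless of computation. Second, we construct a target that attains this bound for every $K\ge2$ except $K=5$, where it loses at most a logarithm. It can be used directly in the optimal transport objective of Farajzadeh et al. Third, we show that for $K\ge6$ the obstruction persists when small violations are allowed, and we determine its size.

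## 2 Background and related work

### 2.1 Pluralistic stochastic dominance

A trajectory $\xi$ has features $\mathbf f(\xi)\in[0,1]^K$ and rewards $r_\theta(\xi)=\theta\cdot\mathbf f(\xi)$ for $\theta\ge0$. We work with the cost vector $z=\mathbf 1-\mathbf f(\xi)$. Its law is $P$ under the demonstrator and $Q$ under an imitator or target. The demonstrations $Z_1,\dots,Z_N$ are independent draws from $P$, with empirical law $P_N$. Throughout, $K\ge2$, $N\ge2$, and $|\cdot|$ is the Euclidean norm. For $w\in\mathbb R^K_{\ge0}$, let $H_w=\{x:w\cdot x\ge1\}$.

**Definition 2.1.** $Q$ has **PSD with slack** $\alpha\ge0$ over $P$, written $Q\succeq_\alpha P$, if

$$Q(H_w)\le P(H_w)+\alpha\qquad\text{for all }w\ge0.\tag{1}$$

By scaling and monotone limits, (1) is equivalent to the same inequality for all halfspaces $\{\theta\cdot x>c\}$ with $\theta\ge0$. It therefore says that the imitator reaches each level of each reward with at least the demonstrator's probability minus $\alpha$. The case $\alpha=0$ is PSD, also known as linear stochastic dominance (Davidov & Peddada, 2013; Dentcheva & Wolfhagen, 2015).

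Farajzadeh et al. train policies by minimizing **matched subdominance**. With unit weights and zero margin, this is the minimum of $\mathbb E\sum_k(X_k-Z_k)_+$ over couplings of the imitator's cost $X$ with a reference cost $Z$. A value of zero implies PSD over the reference. Rioux et al. (2024) and Light (2026) give statistical guarantees for relaxations of multivariate dominance between two given distributions. Our question concerns the construction of a dominating distribution.

### 2.2 Dominating distributions from samples

In one dimension, moving mass $O(N^{-1/2})$ from the bottom of the empirical reward distribution to the top yields a law that dominates the population. This idea goes back to Anderson (1969). Guo et al. (2019) use a quantile-dependent shift, in the opposite direction, for product distributions in auction design. Our target borrows their idea of a correction proportional to the square root of a tail probability. The new difficulty is to apply it in all directions at once.

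The closest result is Theorem 3.8 of Farajzadeh et al. (2025), which shifts the multivariate distribution function by a constant. We return to it in Remark 3.8. We know of no earlier minimax analysis of the gain needed for PSD.

### 2.3 Depth and convex approximation

We use a one-sided form of the halfspace depth of Tukey (1975). The exponent $(K-1)/2$ is familiar from approximating convex bodies by polytopes (Dudley, 1974). We rely on the version due to Naszódi et al. (2020), whose constant is only exponential in $K$. Our Lemma 3.6 is close in spirit to the robust kernels of Agarwal et al. (2008).

The rate $(\log N/N)^{2/(K-1)}$ also describes the Hausdorff error of the convex hull of random points on a smooth convex surface (Dümbgen & Walther, 1996). That result concerns supports. Here we must show that an error in the support forces a change in the mean, and we must control the probability of every halfspace for arbitrary $P$.

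## 3 Approach

### 3.1 The price of dominance

**Definition 3.1.** The **gain** of $Q$ over $P$ is

$$G(Q,P)=\frac1K\sum_{k=1}^K\big(\mathbb E_Pz_k-\mathbb E_Qz_k\big).$$

A **target rule** is a measurable, possibly randomized, map from the demonstrations to a law $Q$ on $[0,1]^K$. The **price of dominance** $\Delta_\alpha(N,K)$ is the infimum of those $g$ for which some target rule satisfies

$$\Pr\big(Q\succeq_\alpha P\ \text{ and }\ G(Q,P)\le g\big)\ge\tfrac23\qquad\text{for every law }P\text{ on }[0,1]^K.$$

The gain is the improvement in expected reward under uniform weights. Any policy with PSD over a target has at least the target's gain.

**Theorem 3.2.** *Let $\rho(N,K)=\max\{N^{-1/2},(\log N/N)^{2/(K-1)}\}$. There are absolute constants $c,C>0$ such that, for all $N,K\ge2$,*

$$c\,\rho(N,K)\ \le\ \Delta_0(N,K)\ \le\ \begin{cases}C\,\rho(N,K),&K\ne5,\\ C\,\rho(N,K)\log N,&K=5.\end{cases}$$

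In particular, for $K\ge6$, gain $g$ requires $N/\log N\ge(c/g)^{(K-1)/2}$. The same condition with a larger absolute constant is sufficient. All proofs are in Appendix B.

### 3.2 Lower bounds from curvature

The hard demonstrators choose among well-separated cost vectors on a sphere. A dominating law must stay inside the corresponding ball. Any mass that it moves away from the demonstrated vectors lowers its second moment. Dominance in the coordinate directions then turns that loss into a gain in the mean.

**Lemma 3.3.** *Let $z_1,\dots,z_n\in[0,1]^K$ have common norm $r$ and pairwise distances at least $s\sqrt K>0$. Put $A_i=\{x:z_i\cdot x>r^2-s^2K/2\}$. If $P$ is supported on these points with masses $p_i$, and $Q\succeq_0P$, then*

$$Q(A_i)\le p_i\ \text{ for all }i,\qquad G(Q,P)\ge\frac{s^2}{4}\Big(1-\sum_iQ(A_i)\Big).$$

A target of small gain thus provides simultaneous lower bounds on all the $p_i$ whose sum is close to one. The next lemma limits such bounds, using a hypercube of alternatives in the manner of Assouad (1983).

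**Lemma 3.4.** *Let $m\ge256$, $0<\gamma\le\frac12$, and $N\gamma^2\le10^{-6}m\log m$. For $\sigma\in\{\pm1\}^m$, define a law on $m$ pairs of symbols by $p^\sigma_{j,\pm}=(1\pm\gamma\sigma_j)/(2m)$. For every possibly randomized estimator $q\in\mathbb R^{2m}$ based on $N$ draws, there is a $\sigma$ such that*

$$\Pr\nolimits_\sigma\Big(q\le p^\sigma\text{ coordinatewise, and }\sum_iq_i\ge1-\gamma/2\Big)\le\tfrac14.$$

We take $m$ of order $N/\log N$. A sphere in the cube holds $2m$ points with $s^2$ of order $m^{-2/(K-1)}$, which gives the second term of $\rho(N,K)$.

### 3.3 A depth-adaptive target

A halfspace containing few demonstrations has a large relative sampling error. The target must move a correspondingly large fraction of those demonstrations out of it. Depth measures this need in all directions together.

**Definition 3.5.** The **depth** of a nonzero $x\in[0,1]^K$ is

$$D(x)=\min\{P_N(H_w):w\ge0,\ x\in H_w\}.$$

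We set $D(0)=1$.

---

**Algorithm 1** Depth-adaptive target

**Input:** Demonstrations $Z_1,\dots,Z_N$ and a nonincreasing function $\eta:(0,1]\to[0,1]$

**Output:** A target law $Q$

1. Draw $I$ uniformly from $\{1,\dots,N\}$ and, independently, $U$ uniformly from $(0,1)$.
2. Set $R=\sup\{r\in[0,1]:\eta(D(rZ_I))<U\}$, with $\sup\emptyset=0$.
3. Return the law $Q$ of $RZ_I$.

---

The depth $D(rZ_i)$ takes values in $\{1/N,\dots,1\}$, so $Q$ has at most $N(N+1)$ atoms. Its gain is small because few demonstrations remain shallow after a small improvement.

**Lemma 3.6.** *There is an absolute constant $C_0\ge e$ such that, for every sample, $t\in(0,1)$ and $q>0$,*

$$\frac1N\#\{i:D((1-t)Z_i)\le q\}\le q\,M(t),\qquad M(t)=(C_0/t)^{(K-1)/2}.$$

### 3.4 Generalization analysis

**Theorem 3.7.** *There is an absolute constant $C_1$ with the following property. Given $\delta\in(0,\frac12]$, run Algorithm 1 with*

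$$\eta(q)=\min\Big\{1,\sqrt{\frac{C_1L\log(e/q)}{Nq}}\Big\},\qquad L=K+\log(1/\delta).\tag{2}$$

*For every $P$ on $[0,1]^K$, we have $Q\succeq_0P$ with probability at least $1-\delta$. On that event, every policy with zero matched subdominance against $Q$ has PSD over $P$. For $\delta=\frac16$, the gain $G(Q,P)$ satisfies the upper bound of Theorem 3.2 with probability at least $\frac56$.*

Up to logarithms, the fraction of demonstrations improved by more than a proportion $t$ is at most of order $N^{-1/2}t^{-(K-1)/4}$. This is integrable at zero exactly when $K<5$, which explains the transition.

**Remark 3.8.** Theorem 3.8 of Farajzadeh et al. (2025) subtracts $\epsilon$ from the empirical distribution function and adds mass $\epsilon$ at the largest feature vector. Its failure probability $NKe^{-2N\epsilon^2}$ is small for $\epsilon$ of order $\sqrt{\log(NK)/N}$. On the feature space $[0,1]^K$, this shift raises each empirical feature mean by at most $\epsilon$.

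The displayed conclusion of that theorem compares distribution functions, while the end of its proof asserts PSD over the population. By Theorem 3.2, for fixed $K\ge6$ and large $N$, no target rule with such a small gain guarantees PSD for all demonstrators. Theorem 3.7 supplies a target that does guarantee it, with gain of the best possible order for these $K$.

Exact dominance constrains very rare events. A slack of order $\sqrt{K/N}$ removes the difficulty, since $P_N$ is then a valid target. Any polynomially smaller slack brings it back.

**Theorem 3.9.** *For each $K\ge6$ there is $v_K>0$ such that, if $\alpha\ge\log N/N$ and $v:=N\alpha^2\le v_K$, then*

$$\Delta_\alpha(N,K)=\Theta\left(\alpha\Big(\frac{\log(1/v)}{v}\Big)^{\frac{K-3}{K-1}}\right),$$

*with constants depending only on $K$.*

At $\alpha=\log N/N$ this is the rate for exact PSD. Since $\Delta_\alpha$ is nonincreasing in $\alpha$, that rate holds for all $0\le\alpha\le\log N/N$ when $N$ is large.

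## 4 Examples

### 4.1 A one-step environment

The lower bound also limits learning in a known environment, even when a policy improves substantially on the demonstrator. Unlike the setting of Farajzadeh et al., this example has stochastic outcomes.

**Proposition 4.1.** *There is an absolute $c>0$ such that, for all $N,K\ge2$ and $\beta=c(\log N/N)^{2/(K-1)}$, there are a one-step environment and a finite family of demonstrators with these properties.*

1. *For each demonstrator, with cost $Z$, some policy incurs cost $(1-\beta)Z$ with probability $\frac34$ and cost zero otherwise.*
2. *For every learner that knows the environment and the family, there is a demonstrator over which it achieves PSD from $N$ demonstrations with probability at most $\frac14$.*

### 4.2 Many reward features

The constant $c$ in our proof of Theorem 3.2 is very small. With many features, however, the price is a sizable part of the whole reward range.

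**Proposition 4.2.** *Let $K\to\infty$ and $N=N(K)$. If $\log N=o(K)$, then $\liminf\Delta_0(N,K)\ge\frac18$. If $N/K\to\infty$, then $\limsup\Delta_0(N,K)\le\frac14$.*

For example, increasing the number of demonstrations from $K^2$ to $e^{\sqrt K}$ reduces the price by a factor of at most $2+o(1)$.

## 5 Discussion and conclusions

Guaranteeing PSD can be much harder than estimating every probability in its definition. For $K\ge6$, the worst-case gain needed has order $(\log N/N)^{2/(K-1)}$. A depth-adaptive target attains this rate, and matched subdominance against that target is a valid certificate.

The factor $\log N$ at $K=5$ remains open. Our upper bounds are statistical: we do not give an efficient way to compute depth when $K$ is large, and a given environment may contain no policy that dominates the target. Our lower bounds use demonstrators with many distinct behaviors. It would be useful to know which assumptions on a demonstrator population restore the rate $N^{-1/2}$.

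## A Additional Background Material

Beyond textbook inequalities, we use two published results.

**Theorem A.1** (Naszódi et al., 2020). *There is an absolute $C_2$ such that, for every convex body $B\subset\mathbb R^K$ with center of mass at the origin and every $\varepsilon\in(0,\frac12)$, some polytope $\Pi$ with at most $e^{C_2K}\varepsilon^{-(K-1)/2}$ vertices satisfies $(1-\varepsilon)B\subset\Pi\subset B$.*

The second result is stated for halfspaces, which have VC dimension $K+1$.

**Theorem A.2** (Li et al., 2001; see also Har-Peled & Sharir, 2011, Theorem 2.11). *There is an absolute $C_3$ such that the following holds for $\nu,\delta\in(0,\frac12]$ and $\varepsilon>0$. If*

$$N\ge\frac{C_3}{\varepsilon^2\nu}\Big((K+1)\log\frac1\nu+\log\frac1\delta\Big),$$

*then with probability at least $1-\delta$, every halfspace $H\subset\mathbb R^K$ satisfies*

$$|P_N(H)-P(H)|\le\varepsilon\big(P_N(H)+P(H)+\nu\big).$$

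The conclusion is automatic when $\varepsilon\ge1$. Taking $\nu=\frac12$ gives the usual uniform error $O(\sqrt{K/N})$.

## B Proofs of Theorems and Lemmas

### B.1 Lower bounds for exact dominance

**Lemma B.1.** *Let $\Phi(x)=\sum_k\phi_k(x_k)$, with each $\phi_k$ continuously differentiable and $0\le\phi_k'\le\ell$ on $[0,1]$. If $Q\succeq_\alpha P$, then*

$$\mathbb E_P\Phi-\mathbb E_Q\Phi\le\ell K\,(G(Q,P)+\alpha).$$

*Proof.* Put $F_k(t)=P(z_k>t)-Q(z_k>t)$. Dominance gives $F_k+\alpha\ge0$. Hence

$$\mathbb E_P\Phi-\mathbb E_Q\Phi=\sum_k\int_0^1\phi_k'F_k\,dt\le\ell\sum_k\int_0^1(F_k+\alpha)\,dt=\ell K\,(G(Q,P)+\alpha).\qquad\square$$

*Proof of Lemma 3.3.* For $j\ne i$,

$$z_i\cdot z_j=r^2-\tfrac12|z_i-z_j|^2\le r^2-s^2K/2.$$

Thus $z_i$ is the only one of the points in $A_i$, and $Q(A_i)\le P(A_i)=p_i$.

Let $x$ be in the support of $Q$. The open set $\{y:x\cdot y>\max_jx\cdot z_j\}$ has $P$-measure zero. Since $x\ge0$, dominance shows that it also has $Q$-measure zero, so it does not contain $x$. Therefore

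$$|x|^2\le\max_j\,x\cdot z_j.$$

This implies $|x|\le r$. If $x$ lies in no $A_i$, it also implies $|x|^2\le r^2-s^2K/2$. Consequently

$$\mathbb E_P|z|^2-\mathbb E_Q|z|^2\ge\frac{s^2K}{2}\Big(1-\sum_iQ(A_i)\Big).$$

By Lemma B.1, the left side is at most $2KG(Q,P)$. $\square$

*Proof of Lemma 3.4.* Draw $\sigma$ uniformly. It suffices to bound the probability of the event averaged over $\sigma$.

Let $n_{j,\pm}$ be the symbol counts and $d_j=|n_{j,+}-n_{j,-}|$. Given $\sigma$, the difference of counts is a sum of $N$ independent variables with mean $\gamma\sigma_j/m$ and second moment $1/m$. Hence $\mathbb Ed_j\le N\gamma/m+\sqrt{N/m}$. Writing $x=N\gamma^2/m\le10^{-6}\log m$, we obtain

$$\mathbb E[3\gamma d_j]\le3(x+\sqrt x)\le0.006\log m.$$

Call pair $j$ *informative* if $3\gamma d_j>\frac12\log m$. By Markov's inequality, each pair is informative with probability at most $0.012$. Applying it again, more than $m/4$ pairs are informative with probability at most $0.048$.

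Condition on the data and the estimator's randomness, which fixes $q$. The likelihood factors over $j$, so the signs $\sigma_j$ remain independent. The posterior odds for $\sigma_j$ are $((1+\gamma)/(1-\gamma))^{\pm d_j}$, and $\log\frac{1+\gamma}{1-\gamma}\le3\gamma$. For an uninformative pair, each sign therefore has posterior probability at least $1/(1+\sqrt m)\ge1/(2\sqrt m)$.

Call pair $j$ *exposed* if $\max\{q_{j,+},q_{j,-}\}>(1-\gamma)/(2m)$. For an exposed pair, at least one value of $\sigma_j$ violates $q\le p^\sigma$. If $q\le p^\sigma$, each pair contributes at most $1/m$ to $\sum_iq_i$, and each unexposed pair contributes at most $(1-\gamma)/m$. The event in the lemma therefore requires at least $m/2$ exposed pairs.

If at most $m/4$ pairs are informative, the event thus requires at least $m/4$ pairs that are exposed and uninformative. Its posterior probability is then at most

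$$\Big(1-\frac1{2\sqrt m}\Big)^{m/4}\le e^{-\sqrt m/8}\le e^{-2}.$$

Its total probability is at most $0.048+e^{-2}<\frac14$. $\square$

The next lemma uses the pigeonhole argument over spheres of Behrend (1946).

**Lemma B.2.** *For $n,K\ge2$, there are $n$ points of equal norm in $[0,1]^K$ with pairwise distances at least $s\sqrt K$, where $s=n^{-1/(K-1)}/162$.*

*Proof.* At most $2/s$ shells of the form $\{r\le|x|\le r+s\sqrt K\}$ cover the cube. One of them meets the cube in volume at least $s/2$. For its inner radius $r$, take a maximal $s\sqrt K$-separated subset of $\{|x|=r\}\cap[0,1]^K$.

Radial projection from the shell to its inner sphere keeps points of the cube in the cube and moves them by at most $s\sqrt K$. Hence balls of radius $2s\sqrt K$ around the chosen points cover the part of the shell in the cube. The unit ball has volume at most $(2\pi e/K)^{K/2}$, so each of these balls has volume at most $(9s)^K$. The number of chosen points is at least

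$$\frac{s}{2(9s)^K}=n\,\frac{162^{K-1}}{2\cdot9^K}\ge n.\qquad\square$$

*Proof of the lower bound in Theorem 3.2.* Set $m=\lceil10^6N/\log N\rceil$ and $\gamma=\frac12$. Then $m\ge\max\{256,\sqrt N\}$ and $10^{-6}m\log m\ge N/2$, so Lemma 3.4 applies. Place the laws $p^\sigma$ on the $2m$ points given by Lemma B.2.

Any target rule defines an estimator $q_i=Q(A_i)$. If $Q\succeq_0P$ and $G(Q,P)\le s^2/16$, Lemma 3.3 gives $q\le p^\sigma$ and $\sum_iq_i\ge\frac34$. For some $\sigma$ this has probability at most $\frac14$. Since $2m\le4\cdot10^6N/\log N$ and $2/(K-1)\le2$,

$$\Delta_0(N,K)\ge\frac{s^2}{16}\ge c\Big(\frac{\log N}{N}\Big)^{2/(K-1)}\tag{3}$$

for an absolute $c>0$.

For the term $N^{-1/2}$, let $u=1/(10\sqrt N)$. Let $P_\pm$ put mass $\frac12\pm u$ at $\mathbf 1$ and the rest at $0$. Their Kullback–Leibler divergence is at most $16u^2$. By Pinsker's inequality, the laws of $N$ draws have total variation distance at most $u\sqrt{8N}<\frac13$.

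Dominance implies $G\ge0$. A dominating target with gain at most $u$ therefore has average cost in $[\frac12,\frac12+u]$ under $P_+$, and in $[\frac12-2u,\frac12-u]$ under $P_-$. These intervals are disjoint, so no rule succeeds with probability $\frac23$ under both laws. Hence $\Delta_0(N,K)\ge u$. $\square$

### B.2 Upper bounds for exact dominance

*Proof of Lemma 3.6.* We may assume $q<1$. For each index $i$ being counted, choose $w_i\ge0$ with

$$P_N(H_{w_i})\le q,\qquad(1-t)\,w_i\cdot Z_i\ge1.$$

Let $W$ consist of these vectors together with $\mathbf 1/(2K)$, whose halfspace misses the cube. Let $B$ be the convex hull of all vectors obtained from members of $W$ by changing signs of coordinates. Then $B$ is a convex body symmetric about the origin.

Apply Theorem A.1 with $\varepsilon=t/3$ to obtain $\Pi$. By Carathéodory's theorem, each vertex of $\Pi$ is a convex combination of at most $K+1$ sign changes of members of $W$. Let $W_0\subset W$ contain the members used. Since $K\le2(K-1)$, a large absolute $C_0$ gives

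$$|W_0|\le(K+1)e^{C_2K}(3/t)^{(K-1)/2}\le M(t).$$

For each counted $i$, we have $(1-t/3)w_i\in\Pi$, so some vertex of $\Pi$ has inner product at least one with $Z_i$. The same then holds for a sign change of some $w\in W_0$. Because $w,Z_i\ge0$, it holds for $w$ itself. Thus all counted demonstrations lie in at most $M(t)$ halfspaces, each of empirical mass at most $q$. $\square$

The next lemma applies Theorem A.2 at several scales, as in Har-Peled & Sharir (2011).

**Lemma B.3.** *Take $C_1=36C_3$ in (2). With probability at least $1-\delta$, every halfspace $H$ with $q=P_N(H)>0$ satisfies $P(H)\ge q(1-\eta(q))$.*

*Proof.* For each integer $j\ge1$, apply Theorem A.2 with $\nu=2^{-j}$, failure probability $\delta2^{-j}$, and

$$\varepsilon_j^2=\frac{C_32^j}{N}\big((K+2)j\log2+\log(1/\delta)\big).$$

All the conclusions hold together with probability at least $1-\delta$. Given $H$, choose $j$ with $2^{-j}<q\le2^{1-j}$. Then $\varepsilon_j^2\le4C_3L\log(e/q)/(Nq)$. If $P(H)<q$, we get $q-P(H)\le3\varepsilon_jq$. Together with $P(H)\ge0$, this proves the claim. $\square$

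**Lemma B.4.** *For any nonincreasing $\eta$, the output of Algorithm 1 has the following properties.*

1. *If $P_N(H_w)=0$, then $Q(H_w)=0$. If $q=P_N(H_w)>0$, then $Q(H_w)\le q(1-\eta(q))$.*
2. *$G(Q,P_N)\le\int_0^1\bar\eta(t)\,dt$, where $\bar\eta(t)=\frac1N\sum_i\eta\big(D((1-t)Z_i)\big)$.*

*Proof.* If $Z_i\notin H_w$, then $RZ_i\notin H_w$. Suppose that $I=i$ and $Z_i\in H_w$, and put $r_i=1/(w\cdot Z_i)\le1$. The sample is finite, so for small $\varepsilon>0$ the halfspace $H_{(1+\varepsilon)w}$ contains the same demonstrations as $H_w$. It also contains $rZ_i$ whenever $r_i/(1+\varepsilon)\le r\le1$. For these $r$, we have $D(rZ_i)\le q$ and hence $\eta(D(rZ_i))\ge\eta(q)$.

Thus $U\le\eta(q)$ implies $R\le r_i/(1+\varepsilon)$, and so $RZ_i\notin H_w$. This proves the first property.

For the second, $R<1-t$ implies $U\le\eta(D((1-t)Z_I))$. Each coordinate of $Z_I$ is at most one, so

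$$G(Q,P_N)\le\mathbb E(1-R)=\int_0^1\Pr(R<1-t)\,dt\le\int_0^1\bar\eta(t)\,dt.\qquad\square$$

*Proof of Theorem 3.7 and of the upper bound in Theorem 3.2.* Lemmas B.3 and B.4 give $Q\succeq_0P$ with probability at least $1-\delta$. Zero matched subdominance implies PSD over $Q$, and PSD is transitive. This proves the statement about policies.

Now take $\delta=\frac16$, so $L\le2K$. Fix $t$ and write $M=M(t)$. By Lemma 3.6, $D((1-t)Z_I)$ is stochastically at least $U/M$. Since $\eta$ is nonincreasing and $\log(eM/u)\le\log(eM)\log(e/u)$ for $u\in(0,1]$,

$$\bar\eta(t)\le\int_0^1\eta(u/M)\,du\le\sqrt{\frac{C_1LM\log(eM)}{N}}\int_0^1\sqrt{\frac{\log(e/u)}{u}}\,du.$$

The last integral is at most $\sqrt{2\cdot6}<4$ by Cauchy–Schwarz. Also $\log(eM)\le K\log(C_0/t)$. With $a=(K-1)/4$, we obtain

$$\bar\eta(t)\le\min\left\{1,\ \sqrt{\frac{32C_1K^2\log(C_0/t)}{N}}\,\Big(\frac{C_0}{t}\Big)^{a}\right\}.\tag{4}$$

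We integrate (4) in three cases.

- If $K\le4$, then $a\le\frac34$ and the integral is $O(N^{-1/2})$.
- If $K=5$, use the bound $1$ for $t<1/N$. The integral is $O((\log N)^{3/2}N^{-1/2})$.
- If $K\ge6$, then $a\ge\frac54$. Put $\lambda=C_0\big(32C_1K^2\log(C_0N)/N\big)^{2/(K-1)}$. For $t\ge1/N$ we have $\bar\eta(t)\le\min\{1,(\lambda/t)^a\}$. The integral is at most $1/N+\lambda a/(a-1)\le1/N+5\lambda$. Since $K^{4/(K-1)}$ is bounded, this is at most an absolute constant times $(\log N/N)^{2/(K-1)}$.

Finally, $G(Q,P)=G(Q,P_N)+G(P_N,P)$. By Hoeffding's inequality, $G(P_N,P)\le N^{-1/2}$ with probability at least $1-e^{-2}>\frac56$. Dominance and the gain bound therefore hold together with probability at least $\frac23$. $\square$

### B.3 Dominance with slack

In this subsection, implicit constants depend only on $K\ge6$. We write $d=K-1$ and take $v_K\le1/e$ sufficiently small.

*Proof of the upper bound in Theorem 3.9.* Let $\eta$ be as in (2) with $\delta=\frac16$. Choose $c_K\in(0,1)$ with $C_1Lc_K(3+\log(1/c_K))\le1$, and put $q_0=c_Kv/\log(1/v)$. Then

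$$\log(e/q_0)\le(3+\log(1/c_K))\log(1/v),\qquad\text{so}\qquad C_1Lq_0\log(e/q_0)\le v.$$

The function $q\log(e/q)$ increases on $(0,1]$. Hence $q\eta(q)\le\sqrt{v/N}=\alpha$ for $0<q\le q_0$.

Run Algorithm 1 with the function $q\mapsto\eta(\max\{q,q_0\})$. Work on the event of Lemma B.3, and let $q=P_N(H_w)$. If $q=0$ or $q\ge q_0$, Lemma B.4 gives $Q(H_w)\le P(H_w)$. Otherwise,

$$Q(H_w)\le q\le P(H_w)+q\eta(q)\le P(H_w)+\alpha.$$

Thus $Q\succeq_\alpha P$.

The new function $\bar\eta$ is at most $\eta(q_0)$ and still satisfies (4). Split its integral at $t_0=q_0^{2/d}$. Since $a=d/4>1$ and $t_0^{-a}=q_0^{-1/2}$, both parts are

$$O\left(t_0\sqrt{\frac{\log(1/v)}{Nq_0}}\right)=O\big(\alpha\,q_0^{-(1-2/d)}\big).$$

This is the claimed order. It absorbs the Hoeffding term $N^{-1/2}=\alpha v^{-1/2}$, because $q_0\le v\le1$ and $1-2/d>\frac12$. $\square$

*Proof of the lower bound in Theorem 3.9.* With slack, the support argument of Lemma 3.3 no longer applies. We use a grid on a paraboloid, for which the mass beyond the surface can be bounded explicitly.

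**Construction.** Let $n$ be an odd positive integer, $h=n^{-2}$, and $m=(n+1)^d/2$. For $y\in\{0,1/n,\dots,1\}^d$, let

$$z_y=(y,\,1-|y|^2/d)\in[0,1]^K.$$

Write $x=(x',x_K)$. For $b\in[0,1]^d$, define

$$\Phi(x)=|x'|^2+d(x_K-1),\qquad T_b(x)=\Phi(x)-|x'-b|^2.$$

Then $\Phi(z_y)=0$, and $\Phi\le d$ on the cube. Each $T_b$ is affine with nonnegative linear coefficients, and $T_b(z_y)=-|y-b|^2$.

Let $P$ have masses $p_y$ on these $2m$ points, and suppose $Q\succeq_\alpha P$. Among the points, the halfspace $A_y=\{T_y>-h\}$ contains only $z_y$. Hence

$$Q(A_y)\le p_y+\alpha.\tag{5}$$

**Mass below the paraboloid.** Let $\Gamma_l$ be the set of centers of the $l^d$ grid cells of side $1/l$ in $[0,1]^d$. Put

$$E=\bigcup_{b\in\Gamma_n}\{T_b>-dh/4\}.$$

Each halfspace in this union has $P$-measure zero, so $Q(E)\le n^d\alpha$.

Take a point $x\notin E$ of the cube. Let $b\in\Gamma_n$ be the center of a cell containing $x'$, and let $y$ be a nearest corner of that cell. Put $u_k=|x_k-y_k|\le1/(2n)$. Then $|x_k-b_k|=1/(2n)-u_k$, so

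$$\Phi(x)\le|x'-b|^2-\frac{dh}4=\sum_{k=1}^d\Big(u_k^2-\frac{u_k}n\Big)\le-|x'-y|^2.$$

It follows that $\Phi(x)\le0$ and $T_y(x)\ge2\Phi(x)$. If also $x\notin A_y$, then $\Phi(x)\le-h/2$.

**Mass above the paraboloid.** For $0<u\le d$, let $l=\lceil\frac12\sqrt{d/u}\rceil\le\sqrt{d/u}$. Every $x'$ has squared distance at most $d/(4l^2)\le u$ from some $b\in\Gamma_l$. Within the cube, $\{\Phi>u\}$ is therefore covered by the $l^d$ halfspaces $\{T_b>0\}$, each of $P$-measure zero. It is also contained in $E$. Hence

$$\mathbb E_Q\Phi_+\le\alpha\int_0^d\min\{n^d,(d/u)^{d/2}\}\,du\le\alpha n^ddh\Big(1+\frac2{d-2}\Big)\le2dh\,n^d\alpha.$$

Combine the two estimates and apply Lemma B.1 with $\ell=d$:

$$dK\,(G(Q,P)+\alpha)\ge-\mathbb E_Q\Phi\ge\frac h2\Big(1-\sum_yQ(A_y)-(4d+1)n^d\alpha\Big).\tag{6}$$

**Reduction to Lemma 3.4.** Put $\kappa=16(4d+1)$ and $\gamma=\kappa m\alpha$. Both $(4d+1)n^d\alpha$ and $2m\alpha$ are at most $\gamma/8$. Suppose that

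$$G(Q,P)+\alpha\le\frac{h\gamma}{8dK}.\tag{7}$$

Then (5) and (6) show that $q_y=Q(A_y)-\alpha$ satisfies $q\le p$ and $\sum_yq_y\ge1-\gamma/2$.

Let $c'=10^{-6}/(2\kappa^2)$, and choose the largest odd $n$ with $m\le c'\log(1/v)/v$. For $v_K$ small enough, this $n$ exists and

$$m\ge2^{-d}c'\,\frac{\log(1/v)}v\ge\max\{256,v^{-1/2}\}.$$

It follows that

$$N\gamma^2=\kappa^2m^2v\le\tfrac12\cdot10^{-6}m\log(1/v)\le10^{-6}m\log m.$$

Also $v\ge(\log N)^2/N$, so a small $v_K$ forces $N\ge3$ and $\log(1/v)\le\log N\le N\alpha$. Therefore

$$\gamma\le\kappa c'\,\frac{\log(1/v)}{N\alpha}\le\kappa c'\le\tfrac12.$$

Lemma 3.4 now applies to the laws $p^\sigma$ on the points $z_y$, paired arbitrarily. For every target rule, one of these laws gives probability at most $\frac14$ to the event that $Q\succeq_\alpha P$ and (7) holds. Thus

$$\Delta_\alpha(N,K)\ge\alpha\Big(\frac{\kappa mh}{8dK}-1\Big).$$

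Finally, $mh\ge m(2m)^{-2/d}$, which is large when $v_K$ is small. The right side is therefore $\Omega(\alpha m^{1-2/d})$, and $m=\Theta(\log(1/v)/v)$. $\square$

### B.4 The examples

*Proof of Proposition 4.1.* Take $m$, $s$, and the points $z_i$ from the proof of (3). Choose $c$ so that $\beta\le s^2/4$. For each $i$ the environment has two actions. The first has cost $z_i$. The second has cost $(1-\beta)z_i$ with probability $\frac34$ and cost zero otherwise. Demonstrator $\sigma$ chooses among the first actions according to $p^\sigma$, with $\gamma=\frac12$. Choosing among the second actions with the same probabilities proves the first claim.

Since $\beta r^2\le s^2K/4$, both $z_i$ and $(1-\beta)z_i$ lie in $A_i$. The cost law $Q$ of every policy therefore satisfies $\sum_iQ(A_i)\ge\frac34$. PSD also requires $Q(A_i)\le p_i^\sigma$ for all $i$. Lemma 3.4 gives the second claim. $\square$

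*Proof of Proposition 4.2.* For the lower bound, let $k=\lfloor K/2\rfloor$, $m=(N+1)K$, and $n=2m$. Draw $y_1,\dots,y_n$ independently and uniformly from $\{0,1\}^k$. By Hoeffding's inequality, a given pair has Hamming distance below $k/2-\sqrt{k\log n}$ with probability at most $n^{-2}$. Fix a choice with no such pair.

Put $z_i=(y_i,\mathbf 1-y_i)$, with an extra zero coordinate if $K$ is odd. Since $\log n=o(K)$, these points satisfy the hypotheses of Lemma 3.3 with $s^2=\frac12-o(1)$. Divide them into $m$ pairs. Select one point from each pair independently and uniformly, and let $P$ be uniform on the selected points.

Suppose $Q\succeq_0P$ and $G(Q,P)<\frac{s^2}4(1-1/K)$. Lemma 3.3 gives $\sum_iQ(A_i)>(N+1)/m$, with at most $1/m$ coming from each pair. At least $N+2$ pairs then contain an index with $Q(A_i)>0$, and at least two of these pairs are unobserved. Dominance requires the corresponding points to be selected. Given the data and $Q$, this has probability at most $\frac14$. Hence

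$$\Delta_0(N,K)\ge\frac{s^2}4\Big(1-\frac1K\Big)=\frac18-o(1).$$

For the upper bound, choose $\varepsilon=O(\sqrt{K/N})$ so that, with probability at least $\frac23$, all halfspace probabilities are estimated within $\varepsilon$. We may assume $\varepsilon<1$. On this event, integrating coordinate tails shows that the means $\mu$ of $P$ and $\hat\mu$ of $P_N$ differ by at most $\varepsilon$ in each coordinate.

Put $b=(\hat\mu-(\varepsilon+\sqrt\varepsilon)\mathbf 1)_+$. Let $Q$ be the law of a vector equal to zero with probability $\sqrt\varepsilon$, and otherwise to the coordinatewise minimum of $b$ and a uniformly chosen demonstration.

If $w\cdot b<1$, then $Q(H_w)=0$. Otherwise, let $w'$ be $w$ with its coordinates outside the support of $b$ set to zero. Then $w'\ne0$ and

$$1+\sqrt\varepsilon\,\|w'\|_1\le w'\cdot\mu\le1+\|w'\|_1P(H_{w'}).$$

So $P(H_w)\ge P(H_{w'})\ge\sqrt\varepsilon$, and

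$$Q(H_w)\le(1-\sqrt\varepsilon)\big(P(H_w)+\varepsilon\big)\le P(H_w).$$

Thus $Q\succeq_0P$. For each coordinate $j$, convexity gives $\mathbb E_{P_N}(z_j-\hat\mu_j)_+\le\hat\mu_j(1-\hat\mu_j)\le\frac14$. The gain in that coordinate is therefore at most

$$\varepsilon+\mathbb E_{P_N}(z_j-b_j)_++\sqrt\varepsilon\le\tfrac14+4\sqrt\varepsilon.$$

This tends to $\frac14$ when $N/K\to\infty$. $\square$
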